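# A Distance Restricted Gibbard–Satterthwaite Theorem for Monotone Score Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distance restricted model of Anand and Dey, a manipulator knows each of the other votes only up to $\delta$ adjacent swaps. We ask how large $\delta$ must be before a voting rule can become *immune*, meaning that no voter ever has a misreport that may help her and cannot hurt her. We study rules that elect the maximizer of a monotone score. This class contains all positional scoring rules, maximin, Copeland$^\alpha$, Bucklin and simplified Bucklin.

For $n\ge2$ voters, $\delta\ge1$ and $m\ge\min\{6(\delta+1)^2,\,20n\delta\}$ alternatives, we prove that every immune, Pareto efficient rule in this class is a dictatorship. If the score is symmetric in voters and in alternatives, $n\ge4$ and $m\ge80(\delta+1)$, then every immune rule in the class is constant, with no efficiency assumption. The plurality rule becomes immune exactly at $\delta=m-1$. So the first theorem is tight up to a constant factor for every fixed $n$, and the second is tight up to an absolute constant. Outside the class, one swap can suffice: for $n\ge3$ and $m\ge4$, some anonymous, Pareto efficient rule is immune at $\delta=1$.

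| Rules | Range ($\delta\ge1$) | Result |
|---|---|---|
| Pareto efficient, non-dictatorial monotone score rules | $n\ge2$, $m\ge\min\{6(\delta+1)^2,20n\delta\}$ | all are manipulable [Theorem 1] |
| Non-constant symmetric monotone score rules | $n\ge4$, $m\ge80(\delta+1)$ | all are manipulable [Theorem 2] |
| Plurality | $n\ge2$, $m\ge3$ | immune iff $\delta\ge m-1$ [Theorem 3] |
| Anonymous, Pareto efficient rules | $n\ge3$, $m\ge4$ | some rule is immune [Theorem 4] |
| Neutral, monotone, Pareto efficient, non-dictatorial rules | $n\ge4$, $m\ge6$ | some rule is immune [Theorem 4] |

*Table 1: Summary of results. Theorems 1 and 2 hold even if the manipulator may only swap two adjacent alternatives in her vote.*

## 1 Introduction

By the Gibbard–Satterthwaite theorem [6, 15], every non-dictatorial voting rule with at least three possible outcomes sometimes rewards a voter for lying. The voter in that theorem knows all the other votes. Anand and Dey [1] relaxed this assumption. Their manipulator holds an estimate of every other vote, and knows that the real vote is within Kendall-Tau distance $\delta$ of her estimate. They studied the complexity of making a given alternative win in all the profiles she considers possible (strong manipulation), or in at least one of them (weak manipulation).

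**Motivation:** For a single manipulator, strong manipulation turned out to be easy under most of the rules in [1], so complexity gives little protection against it. Anand and Dey remark that uncertainty may still protect an election, by leaving no manipulation to be found. This suggests a question for the designer of the rule.

> How many swaps of uncertainty per vote are needed before a reasonable rule can remove every risk-free incentive to lie?

One might expect the answer to be small. Already at $\delta=1$, the manipulator does not know the first choice of any other voter, and a plurality score may be uncertain by $n-1$ points. The classical proofs also break down. They isolate a few contenders by moving them to the top of every vote, but a few swaps bring other alternatives to the top.

### 1.1 Contribution

We call a misreport a *$\delta$-manipulation* if it is at least as good as the truth in every profile that the voter considers possible, and better in one. It thus combines the universal requirement of strong manipulation with the existential requirement of weak manipulation. A rule without $\delta$-manipulations is *$\delta$-immune*.

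We work with *monotone score rules*. Under such a rule, the score of an alternative depends only on the sets of alternatives above it in the votes, and does not increase when these sets grow. This is the responsiveness and monotonicity condition of Bartholdi, Tovey and Trick [2], imposed on every vote. The score need not be additive or efficiently computable.

Our results are summarized in Table 1. Theorem 1 shows that, for Pareto efficient monotone score rules, the Gibbard–Satterthwaite theorem survives any fixed $\delta$ once there are $6(\delta+1)^2$ alternatives, whatever the number of voters. For a fixed number of voters, the least $\delta$ that admits an immune, non-dictatorial rule of this kind is $\Theta(m)$. Theorem 2 gives the same order, uniformly in $n\ge4$, for non-constant rules with symmetric scores. It applies to every named rule in [1], with ties broken in a fixed order. Theorem 4 shows that neither anonymity nor ordinary monotonicity can replace the score assumption in Theorem 1.

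### 1.2 Related Work

Our notion of manipulation is the *dominating manipulation* of Conitzer, Walsh and Xia [3], applied to the information sets of [1]. The same sets occur in Dey's model of local bribery [4]. Conitzer et al. show that Borda, among other rules, is immune when the manipulator knows nothing. Reijngoud and Endriss [13] and Endriss et al. [5] study voters who see a poll. Meir, Lev and Rosenschein [11] and Lev et al. [10] use dominance over a ball of score vectors to analyze voting dynamics and heuristics. Leung, Lui and Pass [9] consider probabilistic beliefs.

The closest impossibility theorems concern other kinds of information. Gori [7] proves that, with at least three alternatives, no anonymous, Pareto efficient rule is immune to voters who know all the pairwise vote counts. Hartman, Segal-Halevi and Tao [8] count the votes that a manipulator must know exactly in order to lie safely. In their model, Yoshimura [16] shows that $\lceil n/2\rceil$ votes suffice against every anonymous, unanimous, monotone rule that uses only first choices. Our manipulator knows no other vote exactly. We are not aware of an earlier general impossibility theorem for this setting.

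The only outside result used in our proofs is the theorem of Muller and Satterthwaite [12]. The rules of Theorem 4 adapt the modulo game of implementation theory [14]; a modular rule also appears as an example in [16].

## 2 Preliminaries

Let $A$ be a set of $m$ alternatives and $[n]$ a set of $n\ge2$ voters, and let $\delta\ge1$ be an integer. A *vote* is a linear order of $A$, written from top to bottom. A set that appears in a written vote is listed in a fixed order. A *voting rule* $f$ maps each profile of $n$ votes to one winner.

An alternative $x$ *dominates* $y$ in a profile if it is above $y$ in every vote. A rule is *Pareto efficient* if it never elects a dominated alternative. It is a *dictatorship* if it always elects the first choice of one fixed voter, and *monotone* if raising the winner in a vote never changes the winner. It is *anonymous* if it ignores the names of the voters, and *neutral* if it commutes with renaming the alternatives.

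The Kendall-Tau distance between two votes is the number of pairs that they order differently. It does not increase when both votes are restricted to a subset of $A$. We write $B(C)$ for the set of orders within distance $\delta$ of an order $C$. The *box* around a tuple $C=(C_j)$ is $\mathrm{Box}(C)=\prod_jB(C_j)$.

**Definition 1.** A rule $f$ is *$\delta$-manipulable* if there are a voter $i$, votes $R,R'$, and a box $\mathcal B$ of votes of the other voters with the following property. According to $R$, the outcome $f(R',Q)$ is at least as good as $f(R,Q)$ for every $Q\in\mathcal B$, and better for some $Q\in\mathcal B$. Otherwise $f$ is *$\delta$-immune*.

Let $U(R,x)$ be the *upper set* of $x$ in $R$, that is, the set of alternatives above $x$. The *view* of $x$ in a profile $(R_j)$ is the tuple $(U(R_j,x))_{j\in[n]}$.

**Definition 2.** A *monotone score rule* is given by a priority order on $A$ and a real function $s_x$ on the views of each alternative $x$. We require $s_x(U)\ge s_x(U')$ whenever $U_j\subseteq U'_j$ for all $j$. The alternative with the largest score wins, and ties go to the higher priority. The rule is *symmetric* if the scores are invariant under permuting the voters and renaming the alternatives.

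Positional, maximin and Copeland$^\alpha$ scores are symmetric scores of this kind. For simplified Bucklin, the score of $x$ is $-t$, where $t$ is the least number such that a majority rank $x$ in their top $t$ positions. For Bucklin, add the size of that majority divided by $n+1$.

We use the following observation throughout, usually without mention.

**Observation 1.** If $x$ is more than $\delta$ positions above $y$ in $C$, then $x$ is above $y$ in every vote of $B(C)$.

Indeed, reversing $x$ and $y$ also reverses a pair for each alternative between them. We say that $x$ *passes* $y$ when $x$ moves above $y$ by an adjacent swap. Under a monotone score rule, this weakly raises the score of $x$, weakly lowers that of $y$, and leaves the other scores unchanged. This gives the next observation.

**Observation 2.** Under a monotone score rule, if the winner is in a set $X$ and a member of $X$ passes a non-member, then the winner stays in $X$.

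Finally, for $\delta'\le\delta$, each vote of $B(C)$ lies in a ball of radius $\delta'$ contained in $B(C)$. Its center can be taken on a shortest path from that vote to $C$.

**Observation 3.** A $\delta$-manipulable rule stays manipulable if the radius for each voter $j$ is reduced to any $\delta_j\le\delta$.

So our impossibility theorems also hold with the voter-specific radii of [1].

## 3 Results

We begin with the familiar tactics of promoting the best possible winner and burying the worst one. Both are free of risk, so under an immune rule they can have no effect. Theorems 1 and 2 use immunity only through this lemma.

**Lemma 1.** Let $f$ be a $\delta$-immune monotone score rule. Fix a voter with vote $R$ and a box $\mathcal B$ of the other votes, and let $W=\{f(R,Q):Q\in\mathcal B\}$. Then $f(R',Q)=f(R,Q)$ for all $Q\in\mathcal B$ in each of the following cases.

(a) $R'$ arises by raising an alternative $v$ past non-members of $W$, and in $R$ either no member of $W$ is above $v$ or no member of $W$ is below $v$.

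(b) $R'$ arises by reordering a prefix or a suffix of $R$ that is disjoint from $W$.

*Proof:* For (a), by induction it suffices to let $v$ pass one alternative outside $W$. Then $f(R',Q)\in\{f(R,Q),v\}$ for every $Q\in\mathcal B$. Suppose that the outcome changes for some $Q$. If no member of $W$ is above $v$, then a voter with preference $R$ manipulates by reporting $R'$. If none is below $v$, then a voter with preference $R'$ manipulates by reporting $R$. Part (b) follows by applying (a) repeatedly. $\square$

### 3.1 Results for Pareto Efficient Rules

**Theorem 1.** Let $n\ge2$, $\delta\ge1$ and $m\ge\min\{6(\delta+1)^2,\,20n\delta\}$. Every Pareto efficient, $\delta$-immune monotone score rule is a dictatorship.

The idea is to replace three alternatives by three large sets, which we call zones. For every profile of rankings of the zones, we arrange their members so that one zone wins throughout a box. Immunity forces the resulting rule on zones to have a dictator. We then show that this voter is a dictator of the original rule.

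Fix a rule $f$ as in the theorem, and put
$$h=\min\{(\delta+1)(2\delta+1),\ 6n\delta\}.$$
The hypothesis gives $m\ge3(h+\delta)$. By adding small constants that encode the priorities, we may assume that the functions $s_x$ have pairwise disjoint ranges.

A *pool* is a set of $2\delta+1$ alternatives, and a *block* is an ordered pool. The first member of a block is its *leader*, and its first $\delta+1$ members are its *front*. Suppose that a block is contiguous in a vote $C$, that is, it occupies consecutive positions in its own order. Then, throughout $B(C)$, the leader is above all members outside the front, and the front is above everything that follows the block in $C$.

Let $V_1,\dots,V_n$ be sets disjoint from a block $\beta$. We say that $\beta$ is *secure under* $(V_j)$ if the winner is in $\beta$ throughout $\mathrm{Box}(C)$ whenever, for each $j$, the block is contiguous in $C_j$ and has only members of $V_j$ above it. One box is enough to certify this.

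**Lemma 2.** Let $\beta$ be contiguous in each vote $C_j$, with exactly the set $V_j$ above it. If the winner is in $\beta$ throughout $\mathrm{Box}(C)$, then $\beta$ is secure under $(V_j)$.

*Proof:* We change the center one vote at a time. Replace $C_i$ by a vote $C_i'=V'\,\beta\,L'$ with $V'\subseteq V_i$. Let $\mathcal B$ be the box of the other votes, and let $R'\in B(C_i')$. We reach $R'$ through votes for which all winners over $\mathcal B$ are in $\beta$.

Let $R_0$ be $C_i$ with the members of $\beta$ rearranged as in $R'$. Then $R_0\in B(C_i)$, so its winners are in $\beta$.

Let $R_1$ list $V'$, then the members of $\beta$, then $L'$, each in the order of $R'$. We obtain it from $R_0$ by reordering the prefix $V_i$, letting $\beta$ pass $V_i\setminus V'$, and reordering the suffix $L'$. Its winners are in $\beta$ by Lemma 1(b) and Observation 2.

Let $R_2$ be $R'$ with $L'$ moved to the end. It arises from $R_1$ by members of $\beta$ passing members of $V'$, so its winners are in $\beta$. They are even in the front of $\beta$, since the leader dominates the other members.

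In $R'$, no member of $L'$ is above a member of the front. Hence $R'$ and $R_2$ differ only on a suffix disjoint from the front, and Lemma 1(b) finishes the proof. $\square$

The next lemma is the key step. For any threshold, a zone can be arranged either to reach the threshold despite the uncertainty, or to miss it despite the uncertainty.

Fix a set $X$ of $h$ alternatives, sets $\Gamma_1,\dots,\Gamma_n$ disjoint from $X$, and a number $\theta$. If $Q=(Q_j)$ is a tuple of orders of a subset of $X$ containing $w$, write
$$s_w[Q]=s_w\big((\Gamma_j\cup U(Q_j,w))_{j\in[n]}\big).$$
A pool $P\subseteq X$ is *$\theta$-strong* if, for every ordering $\beta$ of $P$ and every $Q\in B(\beta)^n$, some $w$ in the front of $\beta$ has $s_w[Q]\ge\theta$. A tuple $D$ of $n$ orders of $X$ is *$\theta$-weak* if it satisfies two conditions:

- For every $Q\in\mathrm{Box}(D)$, each $w\in X$ is dominated in $Q$ or has $s_w[Q]<\theta$.
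- Some alternative, the *anchor*, avoids the last $\delta$ positions of every $D_j$.

**Lemma 3.** $X$ has a $\theta$-strong pool or a $\theta$-weak tuple of orders.

*Proof:* Suppose that no pool is $\theta$-strong.

*Case I: $h=(\delta+1)(2\delta+1)$.* Split $X$ into pools $P^0,\dots,P^\delta$. For each $t$, choose an ordering $\beta^t$ and a tuple $Q^t$ witnessing that $P^t$ is not strong. Let $D_j$ interleave $Q^0_j,\dots,Q^\delta_j$: it lists their first members, then their second members, and so on.

Members of one pool are more than $\delta$ positions apart in $D_j$. So every $Q\in\mathrm{Box}(D)$ restricts to $Q^t$ on $P^t$. A member $w$ of the front of $\beta^t$ has $s_w[Q]\le s_w[Q^t]<\theta$. The other $\delta$ members are dominated by the leader of $\beta^t$, which is therefore also an anchor.

*Case II: $h=6n\delta$.* Split $X$ into sets $G_1,\dots,G_n$ of size $6\delta$. For $Y\subseteq G_j$ and $w\in G_j\setminus Y$, say that $w$ *survives* $Y$ if its score is at least $\theta$ when its upper set is $\Gamma_j$ in vote $j$ and $\Gamma_i\cup Y$ in each vote $i\ne j$.

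If every member $w$ of a pool $P\subseteq G_j$ survived $P\setminus\{w\}$, then $P$ would be strong, because the first member of $Q_j$ always belongs to the front. Consequently, in any set $Y'\subseteq G_j$ of size $4\delta$, at most $2\delta$ members $w$ survive $Y'\setminus\{w\}$. Thus $w$ survives $Y$ for at most half of the pairs $(Y,w)$ with $|Y|=4\delta-1$. By averaging, some set $Y_j$ of this size is survived by at most $\delta$ of the other $2\delta+1$ members of $G_j$.

Write $G_j=Y_j\cup E_j\cup W_j$, where $|E_j|=\delta$, $|W_j|=\delta+1$, and no member of $W_j$ survives $Y_j$. Let $D_j$ be the rotation, starting at $W_j$, of the cyclic sequence
$$Y_1\,E_1\,W_1\;Y_2\,E_2\,W_2\;\cdots\;Y_n\,E_n\,W_n.$$
For $i\ne j$, the set $Y_j$ stays above $W_j$ throughout $B(D_i)$. So the members of $W_j$ score less than $\theta$. The segment $W_{j-1}Y_jE_j$, with indices modulo $n$, is contiguous in every $D_i$. So the first member of $W_{j-1}$ dominates $Y_j\cup E_j$ throughout the box. It is also an anchor. $\square$

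We now use the Muller–Satterthwaite theorem [12]. It states that an onto rule $g$ on at least three alternatives is a dictatorship if it is *Maskin monotone*: whenever $g(\pi)=a$ and each upper set of $a$ in $\pi'$ is contained in the corresponding upper set in $\pi$, we have $g(\pi')=a$.

**Lemma 4.** There are a voter $\ell$, two disjoint pools $P_1,P_2$, and a set $X_3$ of size $h$ disjoint from both, with the following property. Every ordering of $P_1$ or $P_2$ is secure under $V_\ell=\emptyset$ and $V_j=X_3$ for $j\ne\ell$.

*Proof:* Choose pairwise disjoint zones $X_1,X_2,X_3$ of size $h$ and buffers $E_1,E_2,E_3$ of size $\delta$. Let $\pi$ be a profile of rankings of $\{1,2,3\}$. For voter $j$, list the three segments $X_aE_a$ in the order $\pi_j$, followed by all remaining alternatives. Let $\Gamma^a_j$ consist of everything before $X_a$ in this list, except the buffer immediately before $X_a$.

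Let $\tau_a$ be the largest $\theta$ for which $X_a$ has a $\theta$-strong pool with respect to $(\Gamma^a_j)$. It is a value of $s_w$ for some $w\in X_a$, so $\tau_1,\tau_2,\tau_3$ are distinct. Let $a=g(\pi)$ maximize $\tau_a$, put $\theta=\tau_a$, and choose a $\theta$-strong pool $P(\pi)\subseteq X_a$. By Lemma 3, each other zone $X_b$ has a $\theta$-weak tuple $D^b$ with respect to $(\Gamma^b_j)$.

Let $\beta$ be any ordering of $P(\pi)$. We form a vote $C_j$ from voter $j$'s list as follows. Order each $X_b$ with $b\ne a$ by $D^b_j$, and put $\beta$ at the start of $X_a$. If a buffer immediately precedes $X_a$, move it to just after $\beta$. The set above $\beta$ is now exactly $\Gamma^a_j$, and the following hold throughout $\mathrm{Box}(C)$.

- The front of $\beta$ has only members of $\Gamma_j^a\cup\beta$ above it in vote $j$. So one of its members scores at least $\theta$.
- For $b\ne a$, a buffer keeps $\Gamma_j^b$ above $X_b$ in vote $j$. So each member of $X_b$ is dominated or scores less than $\theta$.
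- For $b\ne a$, the anchor of $D^b$ dominates $E_b$.
- The leader of $\beta$ dominates all remaining alternatives outside $\beta$.

Hence the winner is in $\beta$. By Lemma 2, $\beta$ is secure under $(\Gamma_j^a)$. Note that $\Gamma_j^a$ contains every zone that $\pi_j$ ranks above $a$.

We claim that $g$ is Maskin monotone. Let $g(\pi)=a$, let the upper sets of $a$ in $\pi'$ be contained in those in $\pi$, and suppose that $g(\pi')=b\ne a$. Consider a profile that lists the zones according to $\pi'$, with $P(\pi)$ and $P(\pi')$ at the starts of their zones, and with all alternatives outside the zones at the end. By security, its winner lies in both $P(\pi)$ and $P(\pi')$. This is impossible.

If every voter ranks $a$ first in $\pi$, then $g(\pi)=a$. Otherwise the security of $P(\pi)$ would elect an alternative dominated by the members of $X_a$. So $g$ is onto, and it has a dictator $\ell$. For $a\in\{1,2\}$, take $P_a=P(\pi)$, where $\pi_\ell$ ranks $a$ first and the other voters rank $3$ first. $\square$

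From now on, *secure against $V$* means secure under $V_\ell=\emptyset$ and $V_j=V$ for $j\ne\ell$. We say that $x$ *excludes* $y$ if $y$ never wins when $\ell$ ranks $x$ first. Our goal is to show that every alternative excludes all the others.

**Lemma 5.** Let $\beta$ be a block with leader $x$, and let $V$ be a set of at least $2\delta+1$ alternatives disjoint from $\beta$.

(a) If $\beta$ is secure against $V$, then $x$ excludes every member of $V$.

(b) If every member of $\beta$ excludes every member of $V$, then $x$ excludes every alternative outside $\beta$.

*Proof:* Fix $y\in V$ and disjoint sets $D,D'\subseteq V\setminus\{y\}$ of size $\delta$.

(a) Let $\ell$ cast a vote starting with $\beta$, and center every other voter at
$$C=y\;D\;x\;D'\;(\beta\setminus x)\;\text{others}.$$
Take any tuple $Q$ in the box of the other voters. In each $Q_j$, move $\{y\}\cup D\cup D'$ to the top, preserving its order. The resulting vote is within distance $\delta$ of a vote in which $\beta$ is contiguous and directly follows this set. So the winner of the resulting profile is in $\beta$.

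We recover $Q$ by letting members of $\beta$ pass members of $\{y\}\cup D\cup D'$. Hence the winner at $Q$ is in $\beta$ too. It must be $x$, because $x$ dominates the rest of $\beta$. By Lemma 1(b), $x$ still wins when $\ell$ votes "$x\,y\,D\ \text{others}$" and everyone else votes $C$.

Now move $x$ to the bottom in the votes $j\ne\ell$, one vote at a time. At each step, consider the lowered vote together with the box around the other current votes. There $y$ dominates everything outside $\{x,y\}\cup D$. So raising $x$ back has no effect, by Lemma 1(a), and $x$ keeps winning.

At the end, $x$ has its worst possible view among the profiles in which $\ell$ ranks $x$ first, while $y$ has its best possible view among them. Since $x$ beats $y$ here, $x$ excludes $y$.

(b) Center $\ell$ at "$\beta\,y\,D\ \text{others}$" and every other voter at "$y\,D\ \text{others}\ \beta$". Throughout the box, the first choice of $\ell$ is in $\beta$, so no member of $\{y\}\cup D$ wins. The remaining alternatives outside $\beta$ are dominated by $y$. By Lemma 2, $\beta$ is secure against $A\setminus\beta$, and (a) applies. $\square$

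*Proof of Theorem 1:* Let $K=P_1\cup P_2$. By Lemmas 4 and 5(a), every member of $K$ excludes every member of $X_3$. Given $x\in K$ and $y\ne x$, choose a block inside $K\setminus\{y\}$ with leader $x$. Lemma 5(b) shows that $x$ excludes $y$. Thus every member of $K$ wins whenever $\ell$ ranks it first.

Now let $z\notin K$. Choose a block $\beta\subseteq K\cup\{z\}$ with leader $z$, an alternative $x\in K\setminus\beta$, and a set $V$ of size $h$ disjoint from $K\cup\{z\}$. Let $L=A\setminus(\beta\cup V\cup\{x\})$, and note that $|L|\ge\delta$. Let $\theta$ be the score of $z$ when its upper set is empty in vote $\ell$ and is $V\cup(\beta\setminus z)$ in every other vote. Apply Lemma 3 to $V$, with $\Gamma_\ell=\{z,x\}$ and $\Gamma_j=\emptyset$ for $j\ne\ell$.

Suppose that $V$ has a $\theta$-strong pool, and let $\gamma$ be an ordering of it. Let $\ell$ vote "$z\,x\,\gamma\ \text{others}$", and center the other voters at
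$$\gamma\;(V\setminus\gamma)\;(\beta\setminus z)\;L\;z\;x.$$
Throughout their box, $z$ scores at most $\theta$ and some member of $\gamma$ scores at least $\theta$. There are no ties, so $z$ never wins. By Lemma 1(a), nothing changes if $\ell$ raises $x$ to the top. But then $x$ wins, since $x\in K$. So $x$ already wins at the center, where $z$ dominates it. This is a contradiction.

Hence $V$ has a $\theta$-weak tuple $D$. Center $\ell$ at $\beta\,x\,L\,D_\ell$, and each $j\ne\ell$ at $D_j\,\beta\,x\,L$. In every profile of this box, the first choice of $\ell$ is in $\beta$. If it is in $K$, it wins. Otherwise it is $z$. In that case $z$ scores at least $\theta$ and dominates $L\cup\{x\}$, while each member of $V$ is dominated or scores less than $\theta$. So the winner is always in $\beta$.

By Lemmas 2 and 5(a), $z$ excludes every member of $V$. Given any $y\ne z$, apply Lemma 5(b) to a block consisting of $z$ followed by $2\delta$ members of $K\setminus\{y\}$. This shows that $z$ excludes $y$. Therefore $\ell$ is a dictator. $\square$

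### 3.2 Results for Symmetric Rules

With symmetric scores, linearly many alternatives suffice for all $n\ge4$, and Pareto efficiency is unnecessary.

**Theorem 2.** Let $n\ge4$, $\delta\ge1$ and $m\ge80(\delta+1)$. Every $\delta$-immune symmetric monotone score rule is constant.

Fix such a rule. Put $k=2\delta+2$, so that $m\ge40k$, and define $e\ge1$ by $n\in\{2e+2,2e+3\}$.

We use symmetry in two ways. First, in each construction we may assign the priorities as we like, by choosing which alternatives play which roles. Second, one view scores at least as much as another if it *embeds* in the other. This means that, after permuting the voters and renaming the alternatives, each of its upper sets is contained in the corresponding upper set of the other view. In particular, a dominated alternative scores no more than one that dominates it.

The next lemma alternates the two tactics of Lemma 1 to take all first places away from a winner, without letting its score fall below a fixed level.

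**Lemma 6.** There is a number $\theta$ with the following properties.

(i) If the same $12k+1$ alternatives are above $x$ in at least $n-e-1$ votes, then $x$ scores at most $\theta$.

(ii) Let $S,S'$ be disjoint sets of $e+1$ and $n-e-2$ voters. Suppose that the upper sets of $x$ in $S$ lie in a set of size at most $k$, and those in $S'$ lie in a disjoint set of size at most $k$. Then $x$ scores at least $\theta$.

*Proof:* Take an alternative $q$ and two disjoint sequences
$$X=H\,F\,Z_1\,Z_2,\qquad X'=H'\,F'\,Z_1'\,Z_2'$$
of other alternatives, where $|F|=|F'|=7k$ and the other six parts have size $k$. The voters are two groups $G,G'$ of size $e$, two voters $b$ and $r_1$, and, if $n$ is odd, a voter $r_2$. For $0\le t\le e$, define the profile $\Pi_t$ as follows, with all unused alternatives at the end of every vote.

| Voters | Vote |
|---|---|
| $t$ voters of $G$ | $X\ q\ X'$ |
| the rest of $G$ | $q\ X\ X'$ |
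| $G'$ | $X'\ q\ X$ |
| $b$ | $H'\,H\ q\ F'\,F\ Z_1'\,Z_1\ Z_2'\,Z_2$ |
| $r_1$ | $Z_1'\,Z_1\ q\ H'\,H\ F'\,F\ Z_2'\,Z_2$ |
| $r_2$ | $Z_2'\,Z_2\ q\ H'\,H\ F'\,F\ Z_1'\,Z_1$ |

Let $\Pi_t^\uparrow$ be $\Pi_t$ with $q$ moved to the top of vote $r_1$. Let $\Pi_t^\downarrow$ be $\Pi_t$ with $q$ moved to the very bottom of vote $b$. Give the highest priority to $q$, and the next priorities to $H\cup H'$.

*Claim: in the box around any of these profiles, the winner is in $\{q\}\cup H\cup H'$.*

Let $x_0$ and $x_0'$ be the first members of $H$ and $H'$. The members of $F\cup F'$ and the unused alternatives are each dominated by $x_0$ or $x_0'$, so they cannot win.

It remains to consider $z\in Z_i\cup Z_i'$. Let $w\in H'$ be the first choice of some voter of $G'$. Let $J$ consist of $q$, the six parts of size $k$, and the first $\delta$ members of $F'$. Then $|J|=6k+\delta+1\le7k-\delta$. The upper sets of $w$ lie in $J\cup X$ in the votes of $G$, and in $J$ in all other votes.

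Let $\Phi$ consist of the first $7k-\delta$ members of $F$ if $z\in X$, and of $F'$ if $z\in X'$. The set $\Phi$ is above $z$ in every vote except possibly $r_i$. Moreover, in all votes of one of the two groups, the whole sequence that does not contain $z$ is above $z$.

Map $w$ to $z$, map $J\setminus\{w\}$ into $\Phi$, and map $X\setminus J$ into that sequence. Map $G$ to that group, and map the chosen voter of $G'$ to $r_i$ if $r_i$ exists. This embeds the view of $w$ in the view of $z$. Since $w$ also has the higher priority, $z$ cannot win. This proves the claim.

In each of the profiles $\Pi_t,\Pi_t^\uparrow,\Pi_t^\downarrow$, the upper set of $x_0'$ is empty in $G'\cup\{b\}$, is $X\cup\{q\}$ in $G$, and is $Z_i\cup Z_i'\cup\{q\}$ in $r_i$. Let $\theta$ be the score of this view. It has $e+1$ empty upper sets, and the union of the others has at most $12k+1$ members. This proves (i).

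Let $\mu$ exchange $X$ and $X'$ position by position. Let $\rho$ exchange $H$ with $Z_1$ and $H'$ with $Z_1'$. Applying $\mu$ and exchanging $G$ with $G'$ embeds the view of $x_0'$ in that of $x_0$. So in each of our profiles, all members of $H\cup H'$ score at most $\theta$. By the claim, $q$ wins such a profile exactly when it scores at least $\theta$.

In $\Pi_0^\uparrow$, the view of $q$ embeds in that of $x_0'$: apply $\mu$ and then $\rho$, exchange $G$ with $G'$, and exchange $b$ with $r_1$. So $q$ wins $\Pi_0^\uparrow$.

Suppose that $q$ wins $\Pi_t^\uparrow$. By the claim and Lemma 1(a) for voter $r_1$, it wins $\Pi_t$. By the claim and Lemma 1(a) for voter $b$, it wins $\Pi_t^\downarrow$. If $t<e$, the upper sets of $q$ in $G\cup\{b,r_1\}$ are as follows.

- In $\Pi_{t+1}^\uparrow$: $e-t$ empty sets, $t+1$ copies of $X$, and $H\cup H'$.
- In $\Pi_t^\downarrow$: $e-t$ empty sets, $t$ copies of $X$, the set $A\setminus\{q\}$, and $Z_1\cup Z_1'$.

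Its other upper sets agree in the two profiles and are preserved by $\rho$. So $\rho$ and a permutation of the voters embed the first view in the second, and $q$ wins $\Pi_{t+1}^\uparrow$.

By induction, $q$ scores at least $\theta$ in $\Pi_e^\downarrow$. There it is last in vote $b$, below $Z_1$ in the $e+1$ votes of $G\cup\{r_1\}$, and below $Z_2'$ in the remaining $n-e-2$ votes. Every view described in (ii) embeds in this one. $\square$

*Proof of Theorem 2:* We show that every view has score $\theta$. The alternative of highest priority then always wins.

Partition the voters into $S$, $S'$ and $\{b\}$, with $|S|=e+1$. Give the highest priority to an alternative $v$, and the second highest to an alternative $u$. Split the remaining, *background*, alternatives into sequences $E_1,E_2,E_3$ of size at least $13k$. Order them as
$$S:\ E_1E_2E_3,\qquad S':\ E_2E_3E_1,\qquad b:\ E_3E_1E_2.$$
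All profiles below arise by inserting $u$ and $v$ into these orders. Each $E_i$ is preceded by the same other sequence in two of the three groups, hence in at least $n-e-1$ votes. Since $13k-\delta\ge12k+1$, Lemma 6(i) shows that background alternatives score at most $\theta$ throughout every box that we use.

This gives a rule for moving $u$ and $v$. Suppose that we move one of them past background alternatives, one vote at a time, while the other scores at least $\theta$ throughout all the boxes along the way. Then only $u$ and $v$ can win in these boxes. By Lemma 1(a), the winner at the center does not change.

*Step 1.* Define a profile $\Sigma$ as follows.

- In $S$, $u$ is first and $v$ follows $\delta$ background alternatives.
- In $S'$, $v$ is first and $u$ follows $\delta+1$ background alternatives.
- Vote $b$ ends with $v\,u$.

Move $u$ to the bottom in $S'$. Throughout the boxes along the way, the upper sets of $v$ in $S$ contain only $u$ and the first $2\delta$ members of $E_1$. Those in $S'$ contain only the first $\delta$ members of $E_2$. So $v$ scores at least $\theta$ by (ii). At the end, $u$ scores at most $\theta$ by (i), so $v$ wins. Hence $v$ wins $\Sigma$.

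Starting again from $\Sigma$, move $v$ to the bottom in $S$, and to just above $u$ in $S'$. Throughout these boxes, the upper sets of $u$ in $S$ contain only the first $\delta$ members of $E_1$. Those in $S'$ contain only $v$ and the first $2\delta+1$ members of $E_2$. So $u$ scores at least $\theta$ by (ii). Thus $v$ still wins at the end, and it too scores at least $\theta$. Embedding views in the final view of $v$ gives a further property:

(iii) If the upper sets of $x$ in $S'$ lie in a set of size at most $\delta+1$, and some alternative outside that set is below $x$ in vote $b$, then $x$ scores at least $\theta$.

*Step 2.* Now insert the adjacent pair $u\,v$ at the bottom in $S$, at the top in $S'$, and before the last $2\delta+1$ background alternatives in vote $b$. Then $v$ scores at least $\theta$ by (iii), and $u$ scores at most $\theta$ by (i). So $v$ wins.

Move $v$ to the bottom of every vote. Throughout the boxes along the way, the upper sets of $u$ in $S'$ contain only $v$ and the first $\delta$ members of $E_2$, and the last member of $E_2$ is below $u$ in vote $b$. So $u$ scores at least $\theta$ by (iii). Thus $v$ wins, with score at least $\theta$, while it is last in every vote. It follows that every view scores at least $\theta$.

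*Step 3.* Suppose that some view scores more than $\theta$. Add $u$ to the background sequence $E_3$. Raise $v$ by adjacent swaps from the bottom of every vote to the top of every vote. Its score starts at $\theta$, by (i) and Step 2, and ends above $\theta$. Consider the first swap that takes its score above $\theta$, and let $d$ be the alternative that it passes.

Reassign the priorities so that a background alternative $o\ne d$ is highest. In the box around the profile before this swap, all background alternatives score exactly $\theta$. So only $o$ and $v$ can win there. Yet the swap changes the winner from $o$ to $v$, contradicting Lemma 1(a). $\square$

### 3.3 Immune Rules

Plurality, with ties broken by priority, is a symmetric monotone score rule that is Pareto efficient and non-dictatorial. The next theorem therefore shows that the linear dependence on $\delta$ in Theorem 2, and in Theorem 1 for fixed $n$, cannot be improved.

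**Theorem 3.** For $n\ge2$ and $m\ge3$, the plurality rule is $\delta$-immune if and only if $\delta\ge m-1$.

*Proof:* If $\delta\ge m-1$, then each other voter may have any first choice. A misreport that keeps the manipulator's first choice $x$ has no effect. Suppose that it replaces $x$ by $y$, and consider profiles in which all first choices are $x$ or $y$. For some $c\in[n]$, $x$ wins with $c$ votes and loses with $c-1$. The misreport hurts when exactly $c-1$ other voters choose $x$.

Now let $\delta\le m-2$, and let $z$ have the lowest priority. Take two other alternatives $x,y$, with $x$ ahead of $y$ in priority exactly when $n$ is even. Center all other voters at votes that rank $z$ last. Let $\lfloor(n-1)/2\rfloor$ of these rank $x$ first, and the rest rank $y$ first. Let the manipulator's preference start with $z\,x$.

No other voter in the box ranks $z$ first, so $z$ never wins. Raising $x$ to the top therefore cannot hurt her. At the center, it changes the winner from $y$ to $x$. $\square$

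Under a monotone score rule, swapping two alternatives cannot move the victory between two other alternatives. General rules can use such swaps to imitate a lottery.

**Theorem 4.** There are polynomial-time computable, Pareto efficient, non-dictatorial rules that are $\delta$-immune for every $\delta\ge1$ and are

(a) anonymous, for all $n\ge3$ and $m\ge4$;

(b) neutral and monotone, for all $n\ge4$ and $m\ge6$.

*Proof:* By Observation 3, it suffices to take $\delta=1$. Both rules below elect the first choice of some voter, so they are Pareto efficient.

(a) Relative to a fixed order of $A$, the last three alternatives of a vote form one of six patterns. Adjacent swaps join these patterns in a cycle, which we color $0,1,2,0,1,2$. Every ball of radius one thus contains votes of all three colors with the same first choice as its center.

The rule sorts the $n$ first choices, with repetitions, as $t_0\le\dots\le t_{n-1}$. It elects $t_c$, where $c$ is the sum of the colors modulo $n$. It is anonymous, and hence non-dictatorial.

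Fix a box and a manipulator with first choice $x$. A misreport with the same first choice and the same color has no effect, so consider any other misreport. By using the swap of at most one other voter, we can fix the other first choices so that not all of them are $x$. At least $n-2$ voters can still take any color. Since $2(n-2)+1\ge n$, the sum of the other voters' colors can take every residue.

The residues at which the truthful vote elects $x$ form a nonempty proper cyclic interval $I$. If the misreport changes the first choice, then it elects $x$ at fewer residues. Otherwise it elects $x$ on a nonzero shift of $I$, which differs from $I$. In both cases, there is a profile in the box at which the truth elects $x$ and the misreport does not.

(b) Let $x$ and $y$ be the first choices of voters 1 and 2. If $x=y$, this alternative wins. Otherwise, delete $x$ and $y$ from votes 3 and 4. Elect $x$ if the Kendall-Tau distance between the two remaining orders is even, and $y$ if it is odd.

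This rule is neutral and non-dictatorial. Raising the winner either changes nothing that the rule uses, or makes it the first choice of both voters 1 and 2. So the rule is monotone.

Since $m\ge6$, every vote has an adjacent pair disjoint from $\{x,y\}$. Hence either of votes 3 and 4 can produce either parity within its ball.

Suppose that voter 1 misreports her first choice $x$. Her box contains a profile with $y\ne x$ in which the truth elects $x$, and there the misreport cannot elect $x$. The same argument applies to voter 2. Suppose that voter 3 gains at some profile. Changing the parity through vote 4 exchanges the two outcomes, and turns this gain into a loss. The same argument applies to voter 4. No other misreport affects the winner. $\square$

## 4 Discussion and Future Work

For the common score-based rules, distance restricted uncertainty cannot remove all risk-free manipulation until it is of order $m$ swaps per vote. That is enough to move an alternative across a constant fraction of a ranking. Theorems 1 and 2 show that designing a better monotone score does not change this order, whether the score is symmetric and $n\ge4$, or the rule is Pareto efficient and $n$ is fixed. Like the classical theorem, they assert that a manipulation exists, and say nothing about how often it occurs.

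One quantitative gap remains. For Pareto efficient, non-dictatorial rules with asymmetric scores and arbitrarily many voters, we only locate the least radius that permits immunity between $\Omega(\sqrt m)$ and $m-1$. We expect that it is linear. We have also not optimized the constants.

Theorem 4 achieves anonymity and monotonicity separately. It would be interesting to know whether a Pareto efficient rule can have both properties and be immune at a constant radius, for all large $m$ and $n$. Another direction is to determine the radius needed by rules such as single transferable vote and ranked pairs, which are not defined by monotone scores.
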